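# Newton-Stein Method at Large Signal Strength: Sharp thresholds for logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations the Newton-Stein method needs to fit a logistic regression with Gaussian covariates, where the identity behind the method is exact. With $p$ coefficients and signal strength $R$, the maximum likelihood estimator is well behaved once $n\gg pR$. We show that, with known covariance and the best step size, the contraction factor of the method tends to zero if and only if $n\gg R^9+pR^3$. With eigenvalue thresholding, the sub-sample must also satisfy $|S|\gg pR^4$. These conclusions follow from a limit law with explicit constants, which also gives the probability that the estimator is an unstable fixed point for every step size. Finally, changing one scalar in the update gives the factor $O(\sqrt{pR/n})$ whenever $n\gg pR$. No matrix computed from the design can improve this order, even after rescaling and a correction of rank proportional to $p$.

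## 1 Introduction

When $n\gg p\gg1$, most of the work in a Newton step for a generalized linear model goes into forming the Hessian. The Newton-Stein method of Erdogdu [Erd15] avoids this cost. It minimizes the negative log-likelihood $\ell$ through updates

$$\beta\leftarrow\beta-\gamma\,\mathbf Q(\beta)\nabla\ell(\beta),\tag{1.1}$$

where $\mathbf Q$ is assembled, by Stein's lemma, from one covariance estimate and two scalar averages. Its guarantee has the composite form

$$\|\hat\beta^{t+1}-\beta_*\|\le\tau_1\|\hat\beta^t-\beta_*\|+\tau_2\|\hat\beta^t-\beta_*\|^2,\tag{1.2}$$

where $\beta_*$ is the minimizer. For Gaussian covariates, $\tau_1$ tends to zero as the sample and the sub-sample grow.

The constants in this guarantee depend on the size of the coefficient vector. In high dimension that size is a parameter in its own right: $p$ standardized independent features with coefficients of order one have signal strength $R\asymp\sqrt p$. We ask for which $(n,p,R)$ a bound like (1.2) can hold at all. Our results are the following.

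- We find the asymptotic law of the best possible $\tau_1$. It is governed by three errors, which become visible at $n\asymp R^9$, $n\asymp pR^3$ and $|S|\asymp pR^4$.
- For $R\asymp\sqrt p$, the method contracts rapidly only when $n\gg p^{9/2}$, although $n\gg p^{3/2}$ suffices for Newton's method.
- The $R^9$ barrier persists for every consistent covariance estimator computed from the design.
- A modified update with the same cost satisfies (1.2) with $\tau_1=O(\sqrt{pR/n})$, and we prove a matching lower bound.

Section 2 gives the model, and Section 3 recalls the method. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

### 1.1 Related work

The closest work is [Erd15], which proves upper bounds at a fixed parameter radius. Our results are consistent with those bounds and show how they must deteriorate with the radius. Erdogdu, Bayati and Dicker [EBD16] use Stein's lemma in a different way, to approximate the estimator by rescaled least squares.

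The statistical role of $R$ is well understood. Candès and Sur [CS20] locate the threshold for existence of the estimator, and Hsu and Mazumdar [HM24] study the sample complexity of estimation. Chardon, Lerasle and Mourtada [CLM24] show that $n\gtrsim pR$ suffices for classical risk bounds. They prove a uniform lower bound on the Hessian, of which our Lemma A.2 is a two-sided version. Chen and Mazumdar [CM26] analyze gradient descent in this model. None of these works concerns the Stein estimate of the Hessian, and we know of no earlier lower bound for it in terms of $R$.

The leave-one-out argument in Appendix B follows El Karoui et al. [EBB+13] and Sur and Candès [SC19], who keep $p/n$ and the signal strength fixed. Here $R$ diverges, and the effect we need appears only at second order in $pR/n$. One ingredient is the familiar outward bias of the estimator [CM91]. Proposition 4.1 adapts the argument of [LSJR16], and our modified update imposes a condition like the weak secant equation of [DW93].

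### 1.2 Notation

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{spr}$ for the spectral radius. The standard normal distribution function is $\Phi$. The letters $c,C$ denote positive absolute constants, and $a\ll b$ means $a/b\to0$.

## 2 Logistic Regression

Let $\phi(t)=\log(1+e^t)$. We observe $n$ independent pairs with

$$x_i\sim\mathsf N_p(0,\Sigma),\qquad y_i\mid x_i\sim\text{Bernoulli}\big(\phi'(\langle x_i,\beta_0\rangle)\big).$$

The signal strength is $R=\langle\Sigma\beta_0,\beta_0\rangle^{1/2}$, and $\beta_*$ minimizes

$$\ell(\beta)=\frac1n\sum_{i=1}^n\big[\phi(\langle x_i,\beta\rangle)-y_i\langle x_i,\beta\rangle\big].$$

All limits are taken along sequences with

$$p\to\infty,\qquad R\to\infty,\qquad pR/n\to0,\qquad R^2\le n.\tag{2.1}$$

The last condition follows from the third whenever $R=O(p)$. Under (2.1), $\beta_*$ exists with probability tending to one.

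## 3 Newton-Stein Method

Let $\widehat\Sigma\succ0$ be a covariance estimate, and put

$$s=\langle\widehat\Sigma\beta,\beta\rangle,\qquad \hat\mu_k=\frac1n\sum_i\phi^{(k)}(\langle x_i,\beta\rangle).$$

The method approximates the Hessian by $\hat\mu_2\widehat\Sigma+\hat\mu_4\widehat\Sigma\beta\beta^T\widehat\Sigma$. The inverse of this matrix can be written as

$$\mathbf Q(\beta)=\frac1{\hat\mu_2}\Big(\widehat\Sigma^{-1}-\frac{\beta\beta^T}{s}\Big)+\frac{\beta\beta^T}{s(\hat\mu_2+s\hat\mu_4)}.\tag{3.1}$$

In [Erd15], $\widehat\Sigma=\zeta_r(\widehat\Sigma_S)$ is the sample covariance of a sub-sample $S$, with every eigenvalue after the $r$-th replaced by the $(r+1)$-th. That algorithm also projects onto a large ball. We omit the projection, which is inactive near an interior minimizer.

The last denominator in (3.1) stands in for the curvature along $\beta$. We measure its accuracy at the minimizer by

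$$\Lambda=\frac{s(\hat\mu_2+s\hat\mu_4)}{\langle\nabla^2\ell(\beta)\beta,\beta\rangle}\bigg|_{\beta=\beta_*}.$$

In the population, $\mu_2$ and $s\mu_4$ have order $R^{-1}$, while their sum has order $R^{-3}$. This cancellation makes $\Lambda$ sensitive to small errors.

The true curvature along $\beta$ can be computed in $O(n)$ operations once the linear predictors are known. We therefore also consider

$$\mathbf Q_\circ(\beta)=\frac1{\hat\mu_2}\Big(\widehat\Sigma^{-1}-\frac{\beta\beta^T}{s}\Big)+\frac{\beta\beta^T}{n^{-1}\sum_i\langle x_i,\beta\rangle^2\phi''(\langle x_i,\beta\rangle)}.\tag{3.2}$$

## 4 Theoretical results

### 4.1 Preliminaries

The Jacobian of (1.1) at $\beta_*$ is $I-\gamma\mathbf Q\nabla^2\ell$. Define

$$\tau_*=\inf_{\gamma>0}\operatorname{spr}\big(I-\gamma\mathbf Q(\beta_*)\nabla^2\ell(\beta_*)\big),$$

with $\tau_*=1$ if $\mathbf Q(\beta_*)$ is undefined. If (1.2) holds for all starting points near $\beta_*$, in any norm and for any step size, then $\tau_1\ge\tau_*$. A negative $\Lambda$ has a stronger consequence.

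**Proposition 4.1.** *If $\Lambda<0$, the Jacobian has an eigenvalue larger than one for every $\gamma>0$. For all but at most $p$ values of $\gamma>0$, the starting points from which (1.1) converges to $\beta_*$ form a set of Lebesgue measure zero.*

Let $\Delta=\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|$. We call $\widehat\Sigma$ *consistent* if $\Delta\to0$ in probability. The three errors are

$$A=\Big(\frac{3\sqrt{2\pi}}{14\pi^4}\,\frac{R^9}{n}\Big)^{1/2},\qquad B=\frac{9}{20\pi^3}\Big(\frac{pR^3}{n}\Big)^2,\qquad \Gamma=\frac{3R^2}{\pi^2}\bigg(\frac{\langle\widehat\Sigma\beta_*,\beta_*\rangle}{\langle\Sigma\beta_*,\beta_*\rangle}-1\bigg).$$

### 4.2 The limit law

**Theorem 4.2.** *Assume (2.1), and let $\widehat\Sigma$ be consistent. There is a sequence $Z$ converging in law to $\mathsf N(0,1)$ such that*

$$\Lambda=1+AZ-B-\Gamma+o_P(1+A+B+|\Gamma|).\tag{4.1}$$

*When $\Lambda\neq0$, the eigenvalues of $\mathbf Q(\beta_*)\nabla^2\ell(\beta_*)$ are $1,\dots,1,1/\Lambda$, up to factors that are uniformly $1+o_P(1)$. Consequently,*

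$$\tau_*=\min\Big\{1,\frac{|1-\Lambda|}{|1+\Lambda|}\Big\}+o_P(1).$$

The term $AZ$ is the sampling noise of $\hat\mu_4$. The term $B$ is a bias that arises because $\hat\mu_4$ is evaluated on the observations that determine $\beta_*$. It would be missed by an analysis at $\beta_0$. The term $\Gamma$ is the amplified covariance error.

**Corollary 4.3.** *Assume (2.1) and one of the following.*

*(a) $\widehat\Sigma$ is $\Sigma$ or the full sample covariance. Put $\Gamma_0=0$.*

*(b) $\Sigma$ is a multiple of $I$, and $\widehat\Sigma=\zeta_r(\widehat\Sigma_S)$ with $r$ fixed and $|S|\gg p$. Put $\Gamma_0=6\pi^{-2}R^2\sqrt{p/|S|}$.*

*Then $\tau_*\to0$ in probability if and only if*

$$n\gg R^9+pR^3\quad\text{in case (a)},\qquad n\gg R^9\ \text{ and }\ |S|\gg pR^4\quad\text{in case (b)}.$$

*If $A+|1-B-\Gamma_0|$ stays bounded away from zero, then*

$$\mathbb P(\Lambda<0)=\Phi\Big(\frac{B+\Gamma_0-1}{A}\Big)+o(1).$$

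For example, take $R\asymp\sqrt p$ and use all observations for the covariance. Both cases then give the following picture.

| Sample size | Limit of $\mathbb P(\Lambda<0)$ | Limit of $\tau_*$ |
|---|---|---|
| $p^{3/2}\ll n\ll p^{11/6}$ | $1$ | $1$ |
| $p^{11/6}\ll n\ll p^{9/2}$ | $1/2$ | $1$ |
| $n\gg p^{9/2}$ | $0$ | $0$ |

### 4.3 Arbitrary covariance estimators

One might try to choose $\widehat\Sigma$ so that $\Gamma$ cancels the noise in (4.1). Part (i) of the next theorem rules this out. Part (ii) applies to a much larger family of scaling matrices.

**Theorem 4.4.** *Assume (2.1) and $\Sigma=I$. Let $\beta_0$ be uniform on the sphere of radius $R$. Let $\widehat\Sigma\succ0$ be any function of $x_1,\dots,x_n$ and of independent randomness.*

*(i) If $\widehat\Sigma$ is consistent and $p^{4/3}R\lesssim n\ll R^9$, then $\tau_*\to1$ in probability.*

*(ii) With probability tending to one, every $a\in\mathbb R$ and every symmetric $M$ of rank at most $cp$ satisfy*

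$$\operatorname{spr}\big(I-(a\widehat\Sigma^{-1}+M)\nabla^2\ell(\beta_*)\big)\ge c\sqrt{pR/n}.$$

The matrix (3.2) attains this order. To state the result, define

$$\|v\|_\circ^2=\langle\Sigma v,v\rangle-(1-R^{-2})\langle\Sigma v,\beta_0\rangle^2/R^2 .$$

Up to absolute constants, $\|\cdot\|_\circ$ is $\sqrt R$ times the Fisher norm at $\beta_0$.

**Theorem 4.5.** *Assume (2.1), and let $\widehat\Sigma$ be consistent. With probability tending to one, for all $\beta$ with $\|\beta-\beta_*\|_\circ\le c$, the point $\beta^+=\beta-\mathbf Q_\circ(\beta)\nabla\ell(\beta)$ satisfies*

$$\|\beta^+-\beta_*\|_\circ\le C\big(\sqrt{pR/n}+\Delta\big)\|\beta-\beta_*\|_\circ+C\|\beta-\beta_*\|_\circ^2 .$$

### 4.4 Algorithm parameters

- **Sample size.** With known covariance and $n\gg R^9$, stability has a sharp threshold at $n=3(20\pi^3)^{-1/2}pR^3\approx0.12\,pR^3$. The noise level $A$ equals one at $n\approx0.0055\,R^9$, which is about $5.5$ million for $R=10$.
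- **Sub-sample size.** In case (b) with $n\gg R^9$, the sharp threshold is $|S|=36\pi^{-4}pR^4$. The choice $|S|\asymp p\log p$ suggested in [Erd15] is therefore unstable once $R^4\gg\log p$. For $\mathbf Q_\circ$, any $|S|\gg p$ gives $\tau_1\to0$, and $|S|\asymp n/R$ gives the optimal order.
- **Step size.** No positive step size removes the instability of $\mathbf Q$. For $\mathbf Q_\circ$, one can take $\gamma=1$.

## 5 Discussion

The guarantee of [Erd15] cannot be extended to the full range in which logistic regression is well behaved, even for Gaussian data. The obstruction is a single eigenvalue of the scaling matrix. Computing the curvature along $\beta$ directly removes it and leaves the rate $\sqrt{pR/n}$, which is optimal in the sense of Theorem 4.4.

Our results are asymptotic, and Theorem 4.5 is local. We have not analyzed the modified update from a distant starting point, or the critical window in which $A\to0$ and $B+\Gamma_0\to1$.

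## References

- [BY88] Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. *Ann. Probab.*, 1988.
- [CLM24] H. Chardon, M. Lerasle and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
- [CM26] J. Chen and A. Mazumdar. Finite-sample performance of gradient descent in logistic regression with Gaussian design. arXiv:2606.21683.
- [CM91] G. Cordeiro and P. McCullagh. Bias correction in generalized linear models. *JRSS B*, 1991.
- [CS20] E. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*, 2020.
- [DW93] J. Dennis and H. Wolkowicz. Sizing and least-change secant methods. *SIAM J. Numer. Anal.*, 1993.
- [EBB+13] N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.
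- [EBD16] M. Erdogdu, M. Bayati and L. Dicker. Scaled least squares estimator for GLMs in large-scale problems. *NIPS*, 2016.
- [Erd15] M. Erdogdu. Newton-Stein method: An optimization method for GLMs via Stein's lemma. arXiv:1511.08895.
- [HM24] D. Hsu and A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. arXiv:2307.04191.
- [LSJR16] J. Lee, M. Simchowitz, M. Jordan and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- [SC19] P. Sur and E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.
- [Ver10] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

## A Preliminary concentration inequalities

By a linear change of variables, assume $\Sigma=I$ and $\beta_0=Re_1$. Put $T=\operatorname{diag}(R,1,\dots,1)$, and write

$$a_i=Tx_i=(\eta_i,g_i),\qquad \vartheta=T^{-1}\beta=(\alpha,\theta),\qquad\vartheta_0=(1,0).$$

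Then $g_i\sim\mathsf N_{p-1}(0,I)$ is independent of $(\eta_i,y_i)$, and $\|v\|_\circ=\|T^{-1}v\|$. Define

$$N=\frac n{\sqrt{2\pi}R},\qquad b=\frac pN,\qquad L(\vartheta)=\frac nN\ell(T\vartheta),\qquad H=\nabla^2L,\qquad S_k=\frac nN\hat\mu_k .$$

By (2.1), $b\to0$ and $n\le2\pi N^2$. We write $\tilde{\mathbb E}=(n/N)\mathbb E$ for the rescaled expectation over one observation, so that

$$\tilde{\mathbb E}\,\psi(\eta)=\int\psi(t)e^{-t^2/2R^2}dt.$$

We use $|\phi^{(k)}(t)|\le C_ke^{-|t|}$ for $k\ge2$, together with

$$\int\phi''=1,\quad\int t^2\phi''=\frac{\pi^2}3,\quad\int(\phi'')^2=\frac16,\quad\int(\phi''')^2=\frac1{30},\quad\int(\phi^{(4)})^2=\frac1{42}.\tag{A.1}$$

The last three follow from the substitution $u=\phi'(t)$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$. Rosenthal's inequality shows that

$$\Big\|N^{-1}\sum_i(X_i-\mathbb EX_i)\Big\|_{L^k}=O(N^{-1/2})\tag{A.2}$$

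for i.i.d. variables with $\tilde{\mathbb E}|X|^j=O(1)$ for each $j\ge2$. In particular, with $m_i=1+|\eta_i|$, we have $\sum_ie^{-m_i/8}\le CN$ w.o.p.

We also use the bound [Ver10] for a standard Gaussian $k\times l$ matrix $G$:

$$\mathbb P\big(\|G\|>\sqrt k+\sqrt l+t\big)\le e^{-t^2/2}.\tag{A.3}$$

**Lemma A.1.** *Let $K\ge0$ and $u\ge p$. With probability at least $1-e^{-u}-O(N^{-k})$, all $w\in[0,1]^n$ satisfy*

$$\Big\|\sum_iw_ig_ig_i^T\Big\|\le C\Big(u+Ne^{-K}+\sum_iw_i(m_i+K)\Big).$$

*Proof.* Condition on the $\eta_i$. Put $k_i=m_i+K$ and $V=\sum_ie^{-k_i}$, so $V\le CNe^{-K}$ w.o.p. For each $J\subset[n]$, apply (A.3) to the rows $(g_i)_{i\in J}$ with $t^2/2=u+V+\sum_Jk_i$. The failure probabilities sum to at most $e^{-u-V}\prod_i(1+e^{-k_i})\le e^{-u}$. This proves the claim for $w\in\{0,1\}^n$, and convexity extends it to the cube. ∎

Let $\bar H=\mathbb EH$ and $D=\bar H(\vartheta_0)=\operatorname{diag}(d_1,d_2I)$. By (A.1), $d_1\to\pi^2/3$ and $d_2\to1$.

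**Lemma A.2.** *There is an absolute $\rho_0\in(0,1/4]$ with the following property. If $\sqrt b\le\rho\le\rho_0$, then with probability $1-O((N\rho^2)^{-k})$ for every $k$, all $\vartheta$ with $\|\vartheta-\vartheta_0\|\le\rho$ satisfy*

$$\|H(\vartheta)-H(\vartheta_0)-\bar H(\vartheta)+D\|\le C\rho^2\log(1/\rho),\tag{A.4}$$

$$\|H(\vartheta)-D\|+|S_2(\vartheta)-d_2|\le C\rho.\tag{A.5}$$

*Proof.* We use Lemma A.1 with $u=N\rho^2$ and $K\in\{0,2\log(1/\rho)\}$. Let $J(\vartheta)=\{i:|\langle g_i,\theta\rangle|>m_i/4\}$. The case $K=0$ gives

$$\sum_{J(\vartheta)}m_i^2\le C\rho^2\Big(N+\sum_{J(\vartheta)}m_i\Big).$$

Hence $\sum_{J(\vartheta)}m_i^2\le CN\rho^2$ if $\rho_0$ is small.

For two points of the ball, put $w_i=|\phi''(\langle a_i,\vartheta\rangle)-\phi''(\langle a_i,\vartheta'\rangle)|$. Outside $J(\vartheta)\cup J(\vartheta')$, we have $w_i\le Ce^{-m_i/2}|\langle a_i,\vartheta-\vartheta'\rangle|$. Cauchy-Schwarz and Lemma A.1 with weights $e^{-m_i/4}$ yield

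$$\sum_im_i^2w_i\le CN\big(\rho^2+\|\vartheta-\vartheta'\|\big).$$

Together with (A.2), this proves the bound on $S_2$. If $\|\vartheta-\vartheta'\|\le\rho^2$, the case $K=2\log(1/\rho)$ also gives

$$\|H(\vartheta)-H(\vartheta')\|\le\frac2N\Big(\sum_iw_i\eta_i^2+\Big\|\sum_iw_ig_ig_i^T\Big\|\Big)\le C\rho^2\log(1/\rho).$$

The map $\bar H$ is $C$-Lipschitz on the ball, because $\tilde{\mathbb E}\,e^{-|\langle a,\vartheta\rangle|}|\langle a,v\rangle|^3\le C$ for unit $v$. It therefore suffices to prove (A.4) on a $\rho^2$-net of size $(3/\rho)^p$, testing against a $1/4$-net of unit vectors $v=(v_1,v')$ of size $9^p$.

For such a pair, put

$$X=[\phi''(\langle a,\vartheta\rangle)-\phi''(\eta)]\langle a,v\rangle^2,\qquad \xi=1+|\langle g,\theta\rangle|/\rho+|\langle g,v'\rangle|.$$

Then $|X|\le C\xi^2$ and $|X|\le C\rho e^{\xi-|\eta|/2}$. The variable $\xi$ is sub-gaussian and independent of $\eta$. Using the second bound for two factors and the first for the rest gives $\tilde{\mathbb E}|X|^j\le\rho^2C^jj!$ for $j\ge2$. Bernstein's inequality with exponent $CN\rho^2\log(1/\rho)$ covers both nets and proves (A.4).

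Finally, $\tilde{\mathbb E}(\phi''(\eta)\langle a,v\rangle^2)^j\le C^jj!$. Bernstein's inequality with exponent $CN\rho^2$ gives $\|H(\vartheta_0)-D\|\le C\rho$, and (A.5) follows. ∎

Fix a closed ball $\mathcal K$ about $\vartheta_0$, of small constant radius, on which $I/2\preceq H\preceq4I$ w.o.p. Let $\hat\vartheta=(\hat\alpha,\hat\theta)$ minimize $L$ over $\mathcal K$.

**Lemma A.3.** *W.o.p., $\hat\vartheta$ lies in the concentric ball of half the radius, so $\beta_*=T\hat\vartheta$. Moreover:*

- *$\mathbb E\|\hat\vartheta-\vartheta_0\|^k=O(b^{k/2})$ for every $k$;*
- *$\|\hat\vartheta-\vartheta_0\|\le4\sqrt b$ with probability tending to one;*
- *$\|\hat\theta\|^2/b\to1$ in every $L^k$.*

*Proof.* Strong convexity gives $\|\hat\vartheta-\vartheta_0\|\le2\|\nabla L(\vartheta_0)\|$ w.o.p. The first coordinate of this gradient is bounded by (A.2). Given all $(\eta_i,y_i)$, the remaining coordinates are i.i.d. $\mathsf N(0,v/N)$, where $v=N^{-1}\sum_i(y_i-\phi'(\eta_i))^2$ concentrates at $d_2$ by (A.2). Thus the gradient has $k$-th moment $O(b^{k/2})$. Its norm is $(1+o_P(1))\sqrt b$, and is at most $2\sqrt b+N^{-1/4}$ w.o.p.

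By (A.5), $\hat\vartheta-\vartheta_0=-D^{-1}\nabla L(\vartheta_0)+O_P(b)$. Hence $\|\hat\theta\|^2/b\to1$ in probability, and the moment bounds give convergence in $L^k$. ∎

These lemmas also hold after deleting one or two observations, with $N$ unchanged.

## B Main lemmas

Write $X\prec Y$ if $|X|\le N^\epsilon Y$ w.o.p. for every $\epsilon>0$. Call $X$ *negligible* if $X\prec N^{-k}$ for every $k$. Union bounds over pairs of observations preserve these relations. They also pass to expectations, at the cost of a factor $N^\epsilon$, for variables with polynomially bounded moments.

Put

$$\kappa=b+R^{-2},\qquad\varepsilon_n=N^{-1/2}+\kappa^2.$$

Considering the cases $\kappa\le N^{-1/5}$ and $\kappa>N^{-1/5}$ separately, we find that for fixed $\epsilon<1/10$,

$$\sqrt\kappa\,N^{-1/2+\epsilon}=o(\varepsilon_n).\tag{B.1}$$

### B.1 Removing one observation

Call $i$ *near* if $|\eta_i|\le\log^2N$, and *far* otherwise. The number of near indices has mean at most $2N\log^2N$ and is $\prec N$. By (A.3), the matrix of near rows $a_i$ has norm $\prec\sqrt N$.

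Let $\vartheta^i$ be the minimizer over $\mathcal K$ without observation $i$, and let $H_i$ be the Hessian of that loss at $\vartheta^i$. Replace $H_i$ by $I$ unless $I/2\preceq H_i\preceq4I$. Let $b_i$ be $N^{-1}$ times the trace of the lower $(p-1)\times(p-1)$ block of $H_i^{-1}$. Then $b_i\le2b$, and $b_i/b\to1$ in probability.

Put $\hat\eta_i=\langle a_i,\hat\vartheta\rangle$ and $h_i=\langle a_i,\vartheta^i\rangle$. Define $u_i$ as the unique solution of

$$u_i=h_i+b_i\big(y_i-\phi'(u_i)\big).\tag{B.2}$$

**Lemma B.1.** *For far $i$, the quantities $\hat\vartheta-\vartheta^i$, $y_i-\phi'(\hat\eta_i)$ and $y_i-\phi'(u_i)$ are negligible. W.o.p., both $\hat\eta_i/\eta_i$ and $u_i/\eta_i$ are at least $1/2$. For near $i$, there is $t_i\in[-1,1]$ such that*

$$\|\hat\vartheta-\vartheta^i-t_iH_i^{-1}a_i/N\|\prec b/N,\qquad\hat\eta_i-u_i\prec\sqrt{b/N}.$$

*Proof.* Suppose $i$ is far. Since $\vartheta^i$ is independent of observation $i$, w.o.p. $h_i/\eta_i\ge2/3$ and $y_i=\mathbf 1\{\eta_i>0\}$. Hence $\nabla L(\vartheta^i)=N^{-1}(\phi'(h_i)-y_i)a_i$ is negligible. Strong convexity and $|u_i-h_i|\le2b$ give the claims.

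Suppose $i$ is near. Put $v=H_i^{-1}a_i/N$ and $q=\langle a_i,v\rangle$, and let $t_i$ solve $t_i=y_i-\phi'(h_i+qt_i)$. The point $\tilde\vartheta=\vartheta^i+t_iv$ lies in $\mathcal K$ w.o.p. With $l_j=\langle a_j,\vartheta^i\rangle$ and $z_j=t_i\langle a_j,v\rangle$, we have w.o.p.

$$\nabla L(\tilde\vartheta)=\frac1N\sum_{j\ne i}\big[\phi'(l_j+z_j)-\phi'(l_j)-\phi''(l_j)z_j\big]a_j.$$

Gaussian tails in $g_i$ give $z_j\prec\|a_j\|/N$. The far terms are therefore negligible, by the first part of the lemma applied to the sample without $i$. For near $j$, the bracket is $\prec p/N^2=b/N$. The bounds on the number and matrix norm of the near rows give $\|\nabla L(\tilde\vartheta)\|\prec b/N$. Hence $\|\hat\vartheta-\tilde\vartheta\|\prec b/N$.

It follows that $\hat\eta_i-(h_i+qt_i)\prec\sqrt p\,b/N$. Concentration of Gaussian quadratic forms gives $q-b_i\prec\sqrt p/N=\sqrt{b/N}$. The solution of (B.2) is $1$-Lipschitz in $b_i$, which completes the proof. ∎

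### B.2 Fluctuations

Define

$$f=\phi^{(4)}+R^{-2}\phi'',\qquad F(\vartheta)=\frac1N\sum_if(\langle a_i,\vartheta\rangle),\qquad W=F(\hat\vartheta)-F(\vartheta_0).$$

**Lemma B.2.** *For every $\epsilon>0$, $\operatorname{Var}\hat\alpha=O(N^{-1+\epsilon})$ and $\operatorname{Var}W=O(\kappa N^{-1+\epsilon})$.*

*Proof.* The Efron-Stein inequality gives $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y^i)^2$ whenever $Y^i$ does not depend on observation $i$. We take $Y^i$ to be the same statistic computed without that observation. Far indices contribute negligibly.

For near $i$ and any vector $w$ determined by the other observations, Lemma B.1 gives

$$\langle w,\hat\vartheta-\vartheta^i\rangle\prec\|w\|/N,\qquad\|\hat\vartheta-\vartheta^i\|^2\prec b/N.\tag{B.3}$$

Taking $w=e_1$ proves the first claim.

Let $F_i$ be $F$ without its $i$-th term. On the triangle with vertices $\vartheta_0,\vartheta^i,\hat\vartheta$, the far terms are negligible, so $\|\nabla^2F_i\|\prec1$.

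The first coordinate of $\nabla F_i(\vartheta_0)$ has mean $O(R^{-2})$, since $\int tf'=-\int f=-R^{-2}$. Its fluctuation is $\prec N^{-1/2}$. The other coordinates are conditionally Gaussian, with norm $\prec\sqrt b$. Since $\|\vartheta^i-\vartheta_0\|\prec\sqrt b$, we obtain $\|\nabla F_i(\vartheta^i)\|\prec\sqrt\kappa$.

By (B.3), $F_i(\hat\vartheta)-F_i(\vartheta^i)\prec\sqrt\kappa/N$. Also $\hat\eta_i-\eta_i\prec\sqrt b$. Thus $W-W^i\prec\sqrt\kappa/N$ for near $i$, and the second claim follows. ∎

### B.3 Bias

**Lemma B.3.** *Put $\delta_0=3b/(2\pi^2)$. For every $\epsilon>0$,*

$$\|\hat\alpha-1-\delta_0\|_{L^2}=o(b)+O(N^{-1/2+\epsilon}).\tag{B.4}$$

*Moreover,*

$$\mathbb EF(\hat\vartheta)=\frac{\pi^2}{3R^4}+\frac{2\delta_0}{R^2}-\frac{b\delta_0}{20}+o(\varepsilon_n).\tag{B.5}$$

*Proof.* The score equation $\sum_i\eta_i(y_i-\phi'(\hat\eta_i))=0$ holds w.o.p. Exchangeability and Lemma B.1 therefore give

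$$\frac nN\mathbb E\,\eta_1(y_1-\phi'(u_1))=O\big(N^\epsilon\sqrt{b/N}\big),\qquad \mathbb EF(\hat\vartheta)=\frac nN\mathbb Ef(u_1)+O\big(N^\epsilon\sqrt{b/N}\big).\tag{B.6}$$

Condition on observations $2,\dots,n$, and drop the index from $\eta_1,y_1,h_1,u_1$. Write $\vartheta^1=(1+\delta,\theta^1)$ and $\sigma=\|\theta^1\|$. Then

$$h=\eta+\delta\eta+\sigma\xi,$$

where $\xi$ is standard normal and independent of $(\eta,y)$. With $d=y-\phi'(h)$, equation (B.2) gives

$$u=h+b_1d-b_1^2\phi''(h)d+O(b^3).$$

Since $|\delta|,\sigma\le1/4$, the coefficients of all Taylor remainders below are dominated by $Ce^{|\xi|-|\eta|/2}$, which has bounded $\tilde{\mathbb E}$-integral. Put

$$\omega=\delta^2+\sigma^3+(|\delta|+\sigma^2)/R^2.$$

*The length of the estimator.* Use $\mathbb E[y\mid\eta,\xi]=\phi'(\eta)$, expand in $h-\eta$, and note that $\int t\phi'''=-1$. This gives

$$\tilde{\mathbb E}\,\eta(y-\phi'(u))=-\frac{\pi^2}3\delta+\frac{\sigma^2}2+O\big(\omega+b(|\delta|+\sigma+b)\big).$$

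By Lemma A.3, $\mathbb E\sigma^2=(1+o(1))b$. By Lemma B.1, $\hat\alpha-1-\delta\prec1/N$, so Lemma B.2 bounds $\operatorname{Var}\delta$. Hence the remainder has expectation $o(b+|\mathbb E\delta|)+O(N^{-1/2+\epsilon})$.

Solving the first equation of (B.6) for $\mathbb E\delta$ proves (B.4), for both $\delta$ and $\hat\alpha-1$. In particular, $\kappa\,\mathbb E\omega=o(\varepsilon_n)$ by (B.1).

*The mean of $F$.* We expand

$$\tilde{\mathbb E}f(u)=\tilde{\mathbb E}f(h)+b_1\tilde{\mathbb E}[f'(h)d]+b_1^2\,\tilde{\mathbb E}\big[\tfrac12f''(h)d^2-f'(h)\phi''(h)d\big]+O(b^3).\tag{B.7}$$

The variable $h$ is centered Gaussian with variance $\nu^2=R^2(1+\delta)^2+\sigma^2$. Two integrations by parts give

$$\tilde{\mathbb E}f(h)=\frac R\nu\int\phi''(t)\Big(\frac{t^2}{\nu^4}-\frac1{\nu^2}+\frac1{R^2}\Big)e^{-t^2/2\nu^2}dt=\frac{\pi^2}{3R^4}+\frac{2\delta}{R^2}+O\Big(\frac\omega{R^2}+\frac1{R^6}\Big).$$

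For the second term of (B.7), Taylor expansion gives

$$\tilde{\mathbb E}[f'(h)d]=-\delta\int t\phi^{(5)}\phi''-\sigma^2\int\Big(\phi^{(6)}\phi''+\tfrac12\phi^{(5)}\phi'''\Big)+O(\omega).$$

By parts, the first integral is $\frac32\int(\phi''')^2=\frac1{20}$ and the second is $\frac12\int(\phi^{(4)})^2=\frac1{84}$.

When $h=\eta$, the residual $d$ has conditional mean zero and conditional variance $\phi''(\eta)$. The coefficient of $b_1^2$ in (B.7) is therefore $\frac1{84}+O(|\delta|+\sigma+R^{-2})$.

Up to a remainder with expectation $o(\varepsilon_n)$, we have obtained

$$\tilde{\mathbb E}f(u)=\frac{\pi^2}{3R^4}+\frac{2\delta}{R^2}-\frac{b_1\delta}{20}+\frac{b_1(b_1-\sigma^2)}{84}.$$

Both $b_1/b$ and $\sigma^2/b$ tend to one in $L^2$, so the last term has expectation $o(b^2)$. Now (B.1), (B.4) and (B.6) give (B.5). ∎

## C Proofs of the main theorems

### Proof of Theorem 4.5

Apply Lemma A.2 at all radii $2^j\sqrt b\le\rho_0$, $j\ge0$. The failure probabilities sum to $O(1/p)$. In the new coordinates, the update is $\vartheta^+=\vartheta-P\nabla L(\vartheta)$, where

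$$P=\frac1{S_2}T^{-1}\Big(\widehat\Sigma^{-1}-\frac{\beta\beta^T}s\Big)T^{-1}+\frac{\vartheta\vartheta^T}{\langle H(\vartheta)\vartheta,\vartheta\rangle}.$$

Put $\rho=4\sqrt b+\|\vartheta-\hat\vartheta\|$. With probability tending to one, the segment from $\vartheta$ to $\hat\vartheta$ lies within $\rho$ of $\vartheta_0$.

The matrix in parentheses is $I-e_1e_1^T+O(\rho+\Delta)$, and $\|T^{-1}\|\le1$. Thus (A.5) gives $P=D^{-1}+O(\rho+\Delta)$. It also gives $\nabla L(\vartheta)=(D+O(\rho))(\vartheta-\hat\vartheta)$. Therefore

$$\|\vartheta^+-\hat\vartheta\|\le C(\rho+\Delta)\|\vartheta-\hat\vartheta\|.\qquad∎$$

### Proof of Theorem 4.2

Put $Z=\sqrt{42N}\,(F(\vartheta_0)-\mathbb EF(\vartheta_0))$. By (A.1) and Lyapunov's theorem, $Z$ is asymptotically standard normal. Lemmas B.2 and B.3 give

$$F(\hat\vartheta)=\frac{\pi^2}{3R^4}+\frac{2\delta_0}{R^2}-\frac{3b^2}{40\pi^2}+\frac Z{\sqrt{42N}}+o_P(\varepsilon_n).$$

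Write $\chi=\pi^2\Gamma/(3R^2)$, so $|\chi|\le\Delta$. At $\beta_*$ we have $s=(1+\chi)(R^2\hat\alpha^2+\|\hat\theta\|^2)$. By (B.4),

$$R^2/s-1=-\chi-2\delta_0+o_P(|\chi|+b)+O_P(N^{-1/2+\epsilon}).$$

Since $S_2\to1$ in probability and $S_4+S_2/s=F(\hat\vartheta)+S_2(1/s-R^{-2})$, we get

$$S_4+\frac{S_2}s=\frac{\pi^2}{3R^4}+\frac Z{\sqrt{42N}}-\frac{3b^2}{40\pi^2}-\frac\chi{R^2}+o_P\Big(\varepsilon_n+\frac{|\chi|}{R^2}\Big).$$

By definition and (A.5),

$$\Lambda=\frac{s^2(S_4+S_2/s)}{\langle H(\hat\vartheta)\hat\vartheta,\hat\vartheta\rangle}=(1+o_P(1))\frac{3R^4}{\pi^2}\Big(S_4+\frac{S_2}s\Big).$$

Substituting $N$ and $b$, and noting that $R^4\varepsilon_n\asymp1+A+B$, proves (4.1).

For the spectrum, evaluate all matrices at $\beta_*$. The matrix $\mathbf Q_\circ$ is positive definite. Applying (3.2) to $\widehat\Sigma\beta_*$ shows that $\langle\mathbf Q_\circ^{-1}\beta_*,\beta_*\rangle=\langle\nabla^2\ell\,\beta_*,\beta_*\rangle$. Comparing (3.1) and (3.2), we find

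$$\mathbf Q_\circ^{-1/2}\mathbf Q\,\mathbf Q_\circ^{-1/2}=I+(\Lambda^{-1}-1)ww^T\tag{C.1}$$

for a unit vector $w$.

The preceding proof shows that $U=\mathbf Q_\circ^{1/2}\nabla^2\ell\,\mathbf Q_\circ^{1/2}$ has eigenvalues $1+o_P(1)$. The matrix $\mathbf Q\nabla^2\ell$ is similar to $U^{1/2}(I+(\Lambda^{-1}-1)ww^T)U^{1/2}$. By Ostrowski's theorem, this congruence multiplies each ordered eigenvalue by a number between $\lambda_{\min}(U)$ and $\lambda_{\max}(U)$.

Finally, a positive spectrum gives $\tau_*=(\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})$, and a negative eigenvalue gives $\tau_*=1$. ∎

### Proof of Corollary 4.3

Let $v=\beta_0/R$. Lemma A.3 gives $\|\beta_*/\|\beta_*\|-v\|=O_P(\sqrt b/R)$. Since $R\sqrt b\asymp B^{1/4}$, every consistent estimator satisfies

$$\Gamma=3\pi^{-2}R^2\langle(\widehat\Sigma-I)v,v\rangle+o_P(1+B).\tag{C.2}$$

For the full sample covariance, the first term is $O_P(R^2/\sqrt n)=o_P(A)$.

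In case (b), the spectrum of $\sqrt{|S|/p}\,(\widehat\Sigma_S-I)$ converges to the semicircle law on $[-2,2]$ [BY88]. Together with (A.3), this shows that the top $r+1$ eigenvalues of $\widehat\Sigma_S$ are $1+(2+o_P(1))\sqrt{p/|S|}$. The same then holds for all eigenvalues of $\zeta_r(\widehat\Sigma_S)$, so $\Gamma=(1+o_P(1))\Gamma_0$.

Thus (4.1) holds with $\Gamma_0$ in both cases. Put $M=1+A+B+\Gamma_0$. Pass to a subsequence along which $(1,A,B+\Gamma_0)/M\to(l_0,l_1,l_2)$. Then $\Lambda/M$ converges in law to $\mathsf N(l_0-l_2,l_1^2)$.

Hence $\Lambda\to1$ in probability exactly when $A+B+\Gamma_0\to0$. This is the stated condition, since in case (b) $|S|\le n$ and $\Gamma_0\to0$ force $B\to0$. Under the last hypothesis of the corollary, the limit law has no atom at zero, which gives the formula for $\mathbb P(\Lambda<0)$. ∎

### Proof of Theorem 4.4(i)

The hypotheses say that $A\to\infty$ and $B=O(A)$. It suffices to prove that $\mathbb P(|\Lambda|\le K)\to0$ for every fixed $K$.

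Draw a uniform two-dimensional subspace and four independent uniform unit vectors $v_1,\dots,v_4$ in it. On the same design, generate independent responses for the four parameters $Rv_j$. Let $\mathcal G$ be the event that all four ratios satisfy $|\Lambda_j|\le K$. They are conditionally i.i.d. given the design, $\widehat\Sigma$ and the subspace. Jensen's inequality gives $\mathbb P(\mathcal G)\ge\mathbb P(|\Lambda|\le K)^4$.

Symmetric matrices on a plane form a three-dimensional space. So there is a unit vector $(c_j)$, depending only on the angles, with $\sum_jc_jv_jv_j^T=0$. Taking traces gives $\sum_jc_j=0$.

On $\mathcal G$, (4.1) forces $\Gamma_j=O_P(A)$. Multiply (4.1) by $c_j$, sum over $j$, and use (C.2). The covariance terms and the deterministic terms cancel, leaving $\sum_jc_jZ_j=o_P(1)$ on $\mathcal G$.

Condition on the angles, whose law does not depend on $n$. Almost surely no two vectors are parallel, so $\operatorname{Cov}(Z_j,Z_k)=O(1/R)$ for $j\ne k$. By Lyapunov's theorem, $\sum_jc_jZ_j$ is asymptotically standard normal. Therefore $\mathbb P(\mathcal G)\to0$. ∎

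### Proof of Theorem 4.4(ii)

Let $c_0$ be a small constant. Let $\mathcal G$ be the event that some $P=a\widehat\Sigma^{-1}+M$ with $\operatorname{rank}M\le c_0p$ achieves spectral radius at most $t=c_0\sqrt b$. On this event, $P\succ0$, $a\ne0$, and

$$(1-t)P^{-1}\preceq\nabla^2\ell(\beta_*)\preceq(1+t)P^{-1},\qquad\operatorname{rank}(P^{-1}-a^{-1}\widehat\Sigma)\le c_0p.$$

Draw a second parameter $\beta_0'$ and responses independently, keeping the design and $\widehat\Sigma$. As above, $\mathbb P(\mathcal G\cap\mathcal G')\ge\mathbb P(\mathcal G)^2$.

Let $z_i$ be the projection of $x_i$ onto $V_0=\{\beta_0,\beta_0'\}^\perp$, and put

$$w_i=\phi''(\langle x_i,\beta_0\rangle)-\phi''(\langle x_i,\beta_0'\rangle),\qquad Y=\frac1N\sum_iw_iz_iz_i^T.$$

We may assume that (A.4) and (A.5) hold for both samples with $\rho=4\sqrt b$, and that both estimators lie in the corresponding balls. In particular, $\|Y\|\le C\sqrt b$.

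On $\mathcal G\cap\mathcal G'$, there is a subspace $V\subset V_0$ of codimension at most $2c_0p+2$ with two properties. It is orthogonal to $\beta_*$ and $\beta_*'$, and on it the two Hessian forms are proportional up to a factor $1+O(t)$.

After multiplication by $n/N$, both forms are $d_2I+O(\sqrt b)$ on $V$. Their difference is therefore a scalar matrix up to $O(t+b)$. Both population Hessians are scalar on $V$, by orthogonality and Gaussian independence.

Hence (A.4) shows that the compression of $Y$ to $V$ is $\lambda I+O(t)+o(\sqrt b)$, for some $|\lambda|\le C\sqrt b$. Restoring the deleted rows and columns gives

$$\|Y-\lambda I\|_F^2\le(Cc_0+o(1))\,pb.\tag{C.3}$$

For a lower bound, condition on the two parameters. The $z_i$ are standard Gaussian and independent of the $w_i$. The angle between the parameters tends to $\pi/2$, so (A.1) and (A.2) give $N^{-1}\sum_iw_i^2\to1/3$.

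Split $z_i=(z_i^{(1)},z_i^{(2)})$ into two nearly equal halves. Given the $w_i$ and $z_i^{(1)}$, the off-diagonal block of $Y$ has i.i.d. centered Gaussian columns. The trace of their covariance is $N^{-2}\sum_iw_i^2\|z_i^{(1)}\|^2=(1+o_P(1))b/6$. By Chebyshev's inequality, the block has squared Frobenius norm $(1+o_P(1))pb/12$.

This contradicts (C.3) when $c_0$ is small. Thus $\mathbb P(\mathcal G)\to0$. ∎

### Proof of Proposition 4.1

By (C.1), $\mathbf Q$ has a negative eigenvalue, and hence so does $\mathbf Q\nabla^2\ell$. This proves the first claim.

Let $\Psi$ be the update map. Its Jacobian at $\beta_*$ is self-adjoint in the Hessian inner product. Write $v=v_++v_0$, where $v_+$ lies in the span $V_+$ of the eigenvectors whose eigenvalues exceed one in modulus.

On a small closed ball $\mathcal U$ about $\beta_*$, the Jacobian is nearly constant. If two points of $\mathcal U$ differ by $v$ with $\|v_+\|\ge\|v_0\|$, the difference of their images satisfies the same inequality, and $\|v_+\|$ grows by a fixed factor larger than one. So each translate of $V_+$ contains at most one point whose orbit stays in $\mathcal U$. By Fubini's theorem, these points form a null set.

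The map $\Psi$ and its Jacobian determinant are ratios of real-analytic functions on $\mathbb R^p$. Except for at most $p$ values of $\gamma$, the determinant is nonzero at $\beta_*$. Then $\Psi$ is a local diffeomorphism outside a closed null set, so preimages of null sets are null. Every orbit converging to $\beta_*$ eventually stays in $\mathcal U$, and the claim follows. ∎
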